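# On the Worst-Case Generalization Error of Asymmetric Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In relevant subtask learning, a sample from the task-of-interest is supplemented by a sample that mixes relevant and irrelevant data. Yamazaki and Kaski showed that, at a fixed regular parameter, maximum likelihood in the relevant subtask model (RSM) asymptotically beats single-task learning. We determine how far this conclusion can be made uniform for Gaussian components with identity covariance. The dimension $d$, the mixing proportion, and the share $\alpha$ of target data among the $n$ samples are fixed, and the means are unconstrained.

In the worst case over the means, the error of RSM is $(1-\alpha+o(1))\ln\ln n$ times that of single-task learning. No estimator of the target mean reduces the worst-case error of single-task learning by more than $O(n^{-3/2})$. For $d\ge3$ we construct an estimator that attains this order, beats single-task learning at every sample size and parameter, and keeps the leading term of RSM at every fixed regular parameter. For $d\le2$ no estimator beats single-task learning everywhere. Finally, for any given power of $n$, there is a heavy-tailed location family in which the worst-case error of RSM decays more slowly than that power.

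## 1 Introduction

A learner who is short of data can borrow from a related task, but usually cannot tell how closely the tasks are related. It therefore matters whether borrowing can do harm, and how much benefit can be guaranteed.

The relevant subtask model (Kaski & Peltonen, 2007) is designed for this situation. It treats the borrowed data as a mixture of the target distribution and an irrelevant one, and it has a spare component to absorb the irrelevant part. Yamazaki and Kaski (n.d.) computed its asymptotic generalization error under maximum likelihood. They concluded that, in a correctly specified model, the extra data outweigh the extra parameters.

Their analysis fixes the true parameter while the sample grows. It leaves open what happens when the irrelevant data resemble the relevant data, which is when the two are hardest to separate. In that case the spare component can be put to two uses. It can absorb the irrelevant data, or it can fit a chance fluctuation in the tail of the sample. If the second use gives the higher likelihood, RSM treats almost all irrelevant data as relevant.

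In this paper we compute the exact leading cost of this failure for Gaussian components with identity covariance, and show that heavy tails can make it much larger. We then bound what any estimator can guarantee in the Gaussian model, and attain the order of the bound in dimension three and higher.

## 2 Relevant Subtask Learning

Let $f$ be a density on $R^d$ and $f_a(x)=f(x-a)$. Except in Theorem 2, $f$ is the standard normal density $\phi$. For $w=(a,b,c)$ put
$$p_2(x|w)=cf_a(x)+(1-c)f_b(x).$$
The true parameter is $w^*=(a^*,b^*,c^*)$, with $0<c^*<1$. We observe two independent samples:

- $D_1=\{X_1,\dots,X_m\}$ from $f_{a^*}$, where $m=\alpha n$;
- $D_2=\{Y_1,\dots,Y_N\}$ from $q_2=p_2(\cdot|w^*)$, where $N=(1-\alpha)n$.

Here $d$ and $0<\alpha<1$ are fixed, and $\bar X,\bar Y$ denote the sample means. We call $w^*$ *regular* if $a^*\ne b^*$. We keep the numbering of methods used by Yamazaki and Kaski and add a fifth.

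**(M1) Single-task learning.** The Gaussian estimate is $\bar X$.

**(M3) Relevant subtask model.** The estimate is $\hat a$, where $\hat w=(\hat a,\hat b,\hat c)$ is any measurable maximizer over $R^{2d}\times[0,1]$ of
$$\ell(w)=\sum_i\ln f_a(X_i)+\ell_2(w),\qquad \ell_2(w)=\sum_i\ln p_2(Y_i|w).$$
If $\hat c=1$ we set $\hat b=\hat a$. Our densities decrease strictly in $|x|$, so a maximizer exists and $\hat a,\hat b$ lie in the convex hull of the data.

**(M5) Guarded relevant subtask model.** A small part of $D_2$ is used to test whether two components are clearly present. If so, we use M3. Otherwise we shrink $\bar X$ toward a point on the principal axis of $D_2$. Section 3.5 gives the details.

Table 1: Gaussian generalization errors. The coefficient $T(w^*)<d/(2\alpha)$ is defined in Section 3.

| method | fixed regular $w^*$ | worst case over $a^*,b^*$ |
|---|---|---|
| M1 | $G_1=d/(2\alpha n)$ | $G_1$ |
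| M3 | $(T(w^*)+o(1))/n$ | $(1-\alpha+o(1))\,G_1\ln\ln n$ |
| M5 ($d\ge3$) | $(T(w^*)+o(1))/n$ | $G_1-\Theta(n^{-3/2})$ |

The failure of M3 is related to testing one normal component against two. Hartigan (1985) found that the likelihood ratio statistic diverges when the mean is unconstrained. Bickel and Chernoff (1993) and Liu and Shao (2004) established the rate $\ln\ln n$ for $d=1$. The closest earlier results are those of Hall and Stewart (2005) and Azaïs et al. (2006), who showed that this divergence reduces the local power of the test. Those works concern testing with one sample. We study estimation when a clean sample already gives error $O(1/n)$.

Shrinking toward a possibly biased second sample was studied by Green and Strawderman (1991) and Chen et al. (2015), and shrinking toward several targets by George (1986). At a fixed regular $w^*$, James–Stein shrinkage toward $\bar Y$ gains only $O(n^{-2})$. M5 gains order $n^{-1}$ there and order $n^{-3/2}$ in the worst case.

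Three other lines of work are related. Chen (2026) proves efficiency gains from auxiliary data in mixture models with nonsingular Fisher information. Chen et al. (2025) combine trusted Gaussian samples with arbitrarily contaminated ones. Their bounds hold up to constant factors and so do not resolve the comparisons in Table 1. Hanneke and Kpotufe (2022) prove limits on adaptation in classification with many source tasks.

## 3 Analysis of the Generalization Error

The generalization error of an estimator $\tilde a$, possibly randomized, is
$$G=E\int f_{a^*}\ln\frac{f_{a^*}}{f_{\tilde a}},$$
and $G_i$ is the error of Mi. For $f=\phi$ we have $G=E|\tilde a-a^*|^2/2$ and $G_1=d/(2m)$.

Let $I$ and $J$ be the Fisher information matrices for $w$ of one observation from $D_1$ and $D_2$, and let $K=\alpha I+(1-\alpha)J$. The leading term found by Yamazaki and Kaski is $G_3\sim T(w^*)/n$, where $T(w^*)=\frac12\mathrm{Tr}[IK^{-1}]$. Our main result is its worst-case counterpart.

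**Theorem 1** *Let $f=\phi$, and fix $d\ge1$ and $\alpha,c^*\in(0,1)$. Then*
$$\sup_{a^*,b^*}G_3=(1-\alpha+o(1))\,G_1\ln\ln n .$$
*The same holds when the supremum is restricted to regular parameters.*

Smoothness of the model alone guarantees no polynomial rate.

**Theorem 2** *Fix $\alpha,c^*,\gamma\in(0,1)$. There is a positive, analytic, symmetric density $f$ on $R$, with finite entropy and Fisher information, such that $\sup_{a^*,b^*}G_3\ge\kappa n^{\gamma-1}$ for some $\kappa>0$ and all large $n$. For this $f$, the median of $D_1$ has error $O(1/n)$.*

The next two theorems describe what other estimators can achieve.

**Theorem 3** *Let $f=\phi$.*

*(i) For each $c^*$ there is a constant $C$ such that every estimator, even one that knows $c^*$, satisfies*
$$\sup_{a^*,b^*}G\ge \frac{d}{2(m+C\sqrt N)}.$$

*(ii) Let $d\le2$ and fix $n$. An estimator with $G\le G_1$ for all $w^*$ equals $\bar X$ almost surely.*

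**Theorem 4** *Let $f=\phi$ and $d\ge3$. There is an estimator M5, which does not use $c^*$, with the following properties.*

*(i) $G_5<G_1$ for every $n$ and every $w^*$.*

*(ii) For each $c^*$ there is $\kappa>0$ such that $\sup_{a^*,b^*}G_5\le G_1-\kappa n^{-3/2}$ for all large $n$.*

*(iii) $G_5/G_3\to1$ at every fixed regular $w^*$.*

**Corollary 1** *For $f=\phi$, $d\ge3$ and fixed $\alpha,c^*$, the minimax error over the means is $G_1-\Theta(n^{-3/2})$. In this sense, $N$ supplementary samples are worth $\Theta(\sqrt N)$ target samples.*

In the proofs, $C$ and $\kappa$ are positive constants that may change from line to line. They never depend on $n,a^*,b^*$, and they are uniform for $\alpha,c^*$ in compact subsets of $(0,1)$. Asymptotic arguments assume that $n$ is large. We write $H(p,q)=\|\sqrt p-\sqrt q\|_2$ and
$$\varepsilon=1-c,\qquad u=b-a,\qquad r_i=\frac{\varepsilon f_b(Y_i)}{p_2(Y_i|w)},\qquad \lambda=\frac d2\ln\ln n .$$
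At $\hat w$ we have $\sum_i r_i=N\hat\varepsilon$. This is the likelihood equation for $c$, and it is trivial if $\hat c\in\{0,1\}$.

### 3.1 Three lemmas

Let $f=\phi$. Comparing $\hat w$ with $w^*$ gives
$$m|\hat a-\bar X|^2\le m|\bar X-a^*|^2+2\{\ell_2(\hat w)-\ell_2(w^*)\}.\tag{1}$$
Write $Y_i=a^*+z_iu^*+e_i$, with $z_i\in\{0,1\}$ and $e_i\sim\phi$. Since $p_2\le\phi(0)$,
$$\sup_w\ell_2(w)-\ell_2(w^*)\le\sum_i(|e_i|^2/2+C).\tag{2}$$
Hence $E|\hat a-a^*|^4\le C$, and events of probability $O(n^{-4})$ contribute $O(n^{-2})$ to $G_3$.

**Lemma 1** *With probability $1-O(n^{-4})$, the data lie in the set $\Omega$ on which all observations are within $C\sqrt{\ln n}$ of $\{a^*,b^*\}$ and*
$$|\hat a-a^*|+H(p_2(\cdot|\hat w),q_2)\le C\sqrt{(\ln n)/n}.$$

*Proof.* With the stated probability, some $z_i$ equals 1 and each observation is within $C\sqrt{\ln n}$ of its component mean. Then $\ell(\hat w)\ge\ell(w^*)\ge-Cn\ln n$. All terms of $\ell$ are negative, so $X_1$ is within $C\sqrt{n\ln n}$ of $\hat a$, and each $Y_i$ is that close to $\hat a$ or $\hat b$. Thus $|\hat a-a^*|\le n$. If $|u^*|>4n$, it also follows that $|\hat b-b^*|\le n$. Otherwise the convex hull property gives $|\hat b-b^*|\le5n$.

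We now use a standard bracketing argument (cf. Wong & Shen, 1995). Cover this parameter region by $n^C$ cells of side $n^{-2}$. The supremum $U$ of the densities in a cell has $\int U\le1+1/n$. Therefore
$$E\prod_i\sqrt{U(Y_i)/q_2(Y_i)}\le\exp\{1/2-NH^2(U,q_2)/2\},$$
and $H(U,p_2)\le n^{-1/2}$ throughout the cell. By Markov's inequality and a union bound, with probability $1-O(n^{-4})$,
$$\ell_2(w)-\ell_2(w^*)\le C\ln n-NH^2(p_2(\cdot|w),q_2)/2$$
on the whole region. Combine this with (1). ∎

The next lemma shows that components near the true ones overfit by only a bounded amount, uniformly in the true means. Its proof uses moment comparison, in the spirit of Wu and Yang (2020).

**Lemma 2** *For every $B$,*
$$E\sup_w\{\ell_2(w)-\ell_2(w^*)\}\le C_B,$$
*where the supremum is over all $w$ whose $a$ and $b$ are both within $B$ of $\{a^*,b^*\}$.*

*Proof.* Let $B'>2B$ be a large constant. If $|u^*|\le B'$, use the single centre $x_1=a^*$ and radius $B+B'$. Otherwise use centres $x_1=a^*$, $x_2=b^*$ and radius $B$. The generating function of the Hermite polynomials $He_k$ gives
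$$p_2(x|w)-q_2(x)=\sum_j(\phi h_j)(x-x_j),\qquad h_j=\sum_k m_{jk}He_k/k! .$$
Here the $m_{jk}$ are the moments of a signed measure with at most four atoms, all within the chosen radius of the origin.

Let $\delta=\max_{j,|k|\le3}|m_{jk}|$, so $\delta\le C$. The moments of any one-dimensional projection of such a measure satisfy a linear recurrence of order four with bounded coefficients. By polarization, $|m_{jk}|\le\delta C^{|k|+1}$ for all $k$. We may assume $\delta>0$.

Hermite series whose coefficients satisfy $|m_k|\le C^{|k|+1}$ form a compact family of entire functions, bounded by $Ce^{C|x|}$. Those with $\max_{|k|\le3}|m_k|=1$ form a closed subfamily that excludes zero. Each member of this subfamily therefore has modulus at least $\kappa$ on one of a fixed finite collection of cubes in the unit ball. In the two-centre case, we choose $B'$ so large that the other centre's contribution is negligible there.

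It follows that $s=(p_2-q_2)/(\delta q_2)$ satisfies $|s|\ge\kappa$ on one of boundedly many fixed cubes, each of $q_2$-probability at least $\kappa$. With probability $1-Ce^{-\kappa N}$, all these cubes contain at least $\kappa N$ of the $Y_i$.

Put $\xi_{jk}(x)=(\phi He_k)(x-x_j)/q_2(x)$, so that $E\xi_{jk}^2\le Ck!$. Since $Es=0$,
$$\Big|\sum_i s(Y_i)\Big|\le Z:=\sum_{j,k}\frac{C^{|k|+1}}{k!}\Big|\sum_i(\xi_{jk}(Y_i)-E\xi_{jk})\Big|,\qquad EZ^2\le CN .$$
Now $\ln(1+x)\le x-\min(x^2,1)/4$. On the event above, this gives
$$\ell_2(w)-\ell_2(w^*)\le\delta Z-\kappa N\delta^2\le Z^2/(4\kappa N).$$
On its complement, use (2) and Cauchy–Schwarz. ∎

The last lemma concerns a distant component. For $d=1$, its leading term is that of Bickel and Chernoff (1993) and Liu and Shao (2004). We need a penalized bound in expectation, so we give a full proof. Define
$$L_0(\varepsilon,u)=\sum_i\ln\{1-\varepsilon+\varepsilon\phi_u(Y_i)/\phi(Y_i)\}.$$
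For a fixed constant $C_0$, let $F_B$ be the set where $0\le\varepsilon\le n^{-1/3}$ and $B\le|u|\le C_0\sqrt{\ln n}$.

**Lemma 3** *Let the $Y_i$ be drawn from $\phi$.*

*(a) For all $A,\eta>0$ there is $B$ such that, for large $n$,*
$$E\sup_{F_B}\{L_0(\varepsilon,u)+An\varepsilon^2|u|^2\}\le(1+\eta)\lambda .$$

*(b) There is a data-dependent $w_0=(0,u_0,1-\varepsilon_0)$ at which $L_0(\varepsilon_0,u_0)\ge\lambda-o_P(\lambda)$ and $|u_0|\sum_ir_i=o_P(\sqrt n)$.*

*Proof of (a). Step 1: a measure of size.* For $g=\varepsilon\phi_u$, put $\mu(g)=\int g^2/(\phi+g)$. Then $\mu\le\varepsilon$. Cauchy–Schwarz on the half-space $\langle u,x\rangle\ge|u|^2$ gives
$$\varepsilon^2\le4\mu\,(e^{-|u|^2/2}+\varepsilon).\tag{3}$$
We take $B\ge3+\sqrt d$. Every $g$ used below has $|u|\ge3$ and $\mu\le Cn^{-1/3}$. Then (3) gives first $\varepsilon=o(1)$ and next $\varepsilon^2\le\mu/4$.

For $q=(1-\varepsilon)\phi+g$, the quantity $H^2(q,\phi)$ is between $1/4$ and $1$ times $\int(g-\varepsilon\phi)^2/(\phi+g)$. By the triangle inequality, this integral is between $(\sqrt\mu-\varepsilon)^2$ and $(\sqrt\mu+\varepsilon)^2$. Hence
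$$\mu/16\le H^2(q,\phi)\le3\mu .\tag{4}$$

The negative logarithm of $g^2/(\phi+g)$ is $-2\ln g+\ln\phi+\ln(1+g/\phi)$, whose Hessian is at least the identity. Let $x_g$ be the mean of the normalized density. By the inequality of Brascamp and Lieb (1976), every exponential tilt of this density has covariance at most the identity. The density is therefore sub-Gaussian, and for each $t$,
$$\int e^{t|x-x_g|}\frac{g^2}{\phi+g}\le C_t\,\mu(g).\tag{5}$$

*Step 2: cells.* For $\theta=(s,t)\in R\times[0,1]^d$, let $g_\theta=zg$, where $z=e^{s+\langle t,x-x_g\rangle}$. This is a multiple of $\phi_{u+t}$. The ratio of $g_\theta^2/(\phi+g_\theta)$ to $g^2/(\phi+g)$ lies between $z$ and $z^2$. By (5), there is a constant $s_0$ such that $\mu(g)\le\mu(g_\theta)\le2\mu(g)$ forces $|s|\le s_0$. Also, $\mu(g_\theta)\asymp\mu(g)$ on $\Theta=[-s_0,s_0]\times[0,1]^d$.

Take an integer point $u$ whose cube $u+[0,1]^d$ meets the annulus in the definition of $F_B$. Take $y=2^j\le Nn^{-1/3}$, where $j$ is any integer. Let $g$ be the multiple of $\phi_u$ with $N\mu(g)=y$, and call $\{g_\theta:\theta\in\Theta\}$ a cell. Every point of $F_B$ with $\varepsilon>0$ lies in a cell for which $y\le N\mu\le2y$. There are at most $Ce^{\lambda}$ choices of the integer point.

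*Step 3: one cell.* Let $\mu=\mu(g)$, $q_\theta=(1-\int g_\theta)\phi+g_\theta$, and $S_k=\partial^kq_\theta/q_\theta$ for nonzero $k\in\{0,1\}^{d+1}$. We have
$$q_\theta\ge(\phi+g_\theta)/2,\qquad|\partial^kg_\theta|\le(1+|x-x_g|)^{|k|}g_\theta .$$
Cauchy–Schwarz and (5) give $\int|\partial^kg_\theta|\le C\sqrt\mu$. Thus
$$|S_k|\le C\sqrt\mu+2(1+|x-x_g|)^{|k|}\frac{g_\theta}{\phi+g_\theta},$$
and (5) gives $\int|S_k|^p(\phi+g_\theta)\le C_p\mu$ for $p\ge2$. Since $\int S_kq_\theta=0$, Cauchy–Schwarz also gives
$$\Big|\int S_k\phi\Big|=\Big|\int S_k(\phi-q_\theta)\Big|\le C\mu.$$

The derivative $\partial^k\ln q_\theta$ is $S_k$ plus a linear combination of products of at least two such terms. Under $\phi$, its mean and its absolute moments of each order $p\ge2$ are therefore $O(\mu)$. Rosenthal's inequality yields $\|\partial^kL_0\|_p\le C_p(y+y^{1/p})$.

Fix $\rho\in(0,1)$, and let $\rho'=(1+\rho)/2$ and $F=e^{\rho L_0}$. Hölder's inequality and (4) give
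$$Ee^{\rho'L_0}\le e^{-(1-\rho')NH^2(q_\theta,\phi)}\le e^{-\kappa y}.$$
Each $\partial^kF$ is $F$ times a polynomial, without constant term, in the derivatives of $L_0$. A second use of Hölder's inequality gives
$$E|\partial^kF|\le Ce^{-\kappa y}(y^\kappa+y^{d+1}).$$
Moreover, $EF\le e^{-\kappa y}$, and (4) gives $E|F-1|\le E|e^{L_0}-1|\le C\sqrt y$.

Every smooth function $h$ satisfies $\sup_\Theta|h|\le C\sum_{k\in\{0,1\}^{d+1}}\int_\Theta|\partial^kh|$. Applying this to $F$ and $F-1$ gives
$$E\sup_\Theta F\le Ce^{-\kappa y}\quad(y\ge1),\qquad E\sup_\Theta|F-1|\le Cy^\kappa\quad(y<1).$$

*Step 4: summation.* For small $\kappa_1>0$, depending on $\rho$ but not on $B$,
$$E\sup_{F_B}e^{\rho(L_0+\kappa_1N\mu)}\le C+C\sum_{\text{cells},\,y<1}E\sup_\Theta|F-1|+\sum_{\text{cells},\,y\ge1}e^{2\kappa_1y}E\sup_\Theta F\le Ce^\lambda .$$
By Jensen's inequality, $E\sup_{F_B}(L_0+\kappa_1N\mu)\le(\lambda+C)/\rho$. Choose $\rho>1/(1+\eta)$. For large $B$ and $n$, (3) gives $An\varepsilon^2|u|^2\le\kappa_1N\mu$ on $F_B$. This proves (a).

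*Proof of (b).* Let $\omega=\ln\ln n$. Let $u$ range over the nonzero points of $\omega\mathbb Z^d$ with $|u|\le\sqrt{\ln n}/\omega$. Their number $M$ satisfies $\ln M\sim\lambda$. Put
$$\sigma_u^2=e^{|u|^2}-1,\qquad\xi_u=(\phi_u/\phi-1)/\sigma_u .$$
These variables have mean 0 and variance 1, and each fixed absolute moment is $n^{o(1)}$. Their correlations have modulus at most $4e^{-\omega^2/2}=o(1/M)$. The Gaussian law with this covariance is thus within $o(1)$ of the standard one in total variation.

For standardized i.i.d. vectors $\xi$ in $R^M$, the error of the normal approximation over convex sets is at most $CM^{1/4}E|\xi|^3/\sqrt N$ (Bentkus, 2003). Here this tends to zero. Hence the sums $Z_u=N^{-1/2}\sum_i\xi_u(Y_i)$ satisfy $\max_uZ_u=(1+o_P(1))\sqrt{2\lambda}$.

Set $\varepsilon_u=\sqrt{2\lambda/N}/\sigma_u$. Taylor expansion and the moment bounds give, uniformly in $u$,
$$L_0(\varepsilon_u,u)=\sum_i\ln\{1+\sqrt{2\lambda/N}\,\xi_u(Y_i)\}=\sqrt{2\lambda}\,Z_u-\lambda+o_P(1).$$
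Let $u_0$ maximize $Z_u$, and let $\varepsilon_0=\varepsilon_{u_0}$. Since $r_i\le2\varepsilon_u\phi_u(Y_i)/\phi(Y_i)$ at each grid point, the expectation of $|u_0|\sum_ir_i$ is at most $2N\sum_u|u|\varepsilon_u=o(\sqrt n)$. ∎

### 3.2 Proof of Theorem 1

*Separated means.* Suppose $|u^*|\ge n^{-2/5}$, and let $h=q_2-\phi_{a^*}$. Then $\|h\|_1\ge\kappa n^{-2/5}$. On $\Omega$,
$$\|\hat\varepsilon(\phi_{\hat b}-\phi_{a^*})-h\|_1\le\tau_n:=C\sqrt{(\ln n)/n}.$$
Suppose that $\hat b$ is farther than $B$ from both true means, and let $S$ be the ball of radius $B/2$ about $\hat b$. For a large constant $B$,
$$\int_S(\phi_{\hat b}-\phi_{a^*})\ge1/2,\qquad\int_S|h|\le\|h\|_1/8.$$
When $|u^*|\le1$, the second bound uses the mean value theorem and $\|h\|_1\ge\kappa|u^*|$.

These bounds give $\hat\varepsilon\le\|h\|_1/4+2\tau_n$. But $\|h\|_1\le2\hat\varepsilon+\tau_n$, so $\|h\|_1\le10\tau_n$, a contradiction. Thus $\hat b$ is within $B$ of a true mean on $\Omega$. Lemma 2 and (1) give $G_3\le C/n$.

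*Close means: a reduction.* Now suppose $|u^*|\le n^{-2/5}$, and put the origin at the mean of $q_2$. If $U,U'$ are independent draws from the true mixing distribution, then
$$\chi^2(q_2\|\phi)=Ee^{\langle U,U'\rangle}-1\le C|u^*|^4.$$
Drawing $D_2$ from $\phi$ instead of $q_2$ therefore changes the law of the data by $O(n^{-3/10})$ in total variation. On $\Omega$ the loss is $O((\ln n)/n)$, so its expectation over $\Omega$ changes by $o(1/n)$. From now on let $Y_i\sim\phi$, and put $L(w)=\ell_2(w)-\sum_i\ln\phi(Y_i)$.

On $\Omega$ we have $|\hat u|\le C_0\sqrt{\ln n}$ for a constant $C_0$, and
$$\hat\varepsilon\|\phi_{\hat b}-\phi_{\hat a}\|_1=\|p_2(\cdot|\hat w)-\phi_{\hat a}\|_1\le Cn^{-2/5}.$$
So for $B\ge1$, either $|\hat u|<B$ or $(\hat\varepsilon,\hat u)\in F_B$.

Write $w+t=(a+t,b+t,c)$ and $V(w)=\sum_i(Y_i-a-r_iu)$. Jensen's inequality with weights $1-r_i$ and $r_i$ gives
$$L(w+t)\ge L(w)+\langle t,V(w)\rangle-N|t|^2/2.\tag{6}$$
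Let $\Delta=\hat a-\bar X$ and $v=\hat\varepsilon\hat u$. Stationarity of $\ell(\hat w+t)$ at $t=0$ gives $V(\hat w)=N(\bar Y-\hat a-v)=m\Delta$. Equivalently,
$$\hat a=\alpha\bar X+(1-\alpha)(\bar Y-v).\tag{7}$$

Comparing $\hat w$ with $(\bar X,0,0)$ gives $L(\hat w)\ge m|\Delta|^2/2$. Applying (6) at $\hat w$ with $t=-\hat a$ and completing the square gives
$$L_0(\hat\varepsilon,\hat u)\ge L(\hat w)+\frac{m^2|\Delta|^2}{2N}-\frac N2|v-\bar Y|^2.$$
Since $1+m/N=1/(1-\alpha)$, we obtain the key inequality
$$\frac{m|\Delta|^2}{2(1-\alpha)}\le L_0(\hat\varepsilon,\hat u)+n|v|^2+N|\bar Y|^2.\tag{8}$$

*Upper bound.* Take $B$ from Lemma 3(a) with $A=1$, and note that the supremum there is nonnegative. When $|\hat u|\ge B$, use (8). When $|\hat u|<B$, use $m|\Delta|^2/2\le L(\hat w)$ and Lemma 2 with both true means at zero. Together these give
$$E\big[1_\Omega\, m|\Delta|^2/2\big]\le(1-\alpha)(1+\eta)\lambda+C .$$
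Now $E|\bar X-a^*|^2=d/m$ and $\lambda/m=G_1\ln\ln n$. The triangle inequality in $L^2$ proves the upper bound, since $\eta$ is arbitrary.

*Lower bound.* Fix $\eta\in(0,1)$. Choose the regular parameter with
$$\alpha(1-\alpha)n|a^*|^2/2=(1-\eta)\lambda,\qquad b^*=-c^*a^*/(1-c^*).$$
Then $q_2$ has mean zero, and the reduction applies. For $w_0$ from Lemma 3(b), we have $V(w_0)=O_P(\sqrt n)$. Comparing $\hat w$ with $w_0+\alpha a^*$ and using (6),
$$L(\hat w)\ge\lambda-\tfrac12\{N\alpha^2+m(1-\alpha)^2\}|a^*|^2-o_P(\lambda)=\eta\lambda-o_P(\lambda).$$
By Lemma 2, $|\hat u|\to\infty$ in probability.

For any $A>1$, take $B$ so that the expectation in Lemma 3(a) is at most $2\lambda$. The left side of (8) is nonnegative, so with probability tending to one,
$$(A-1)n|v|^2\le\sup_{F_B}\{L_0+An\varepsilon^2|u|^2\}+N|\bar Y|^2.$$
Since $A$ is arbitrary, Markov's inequality gives $n|v|^2=o_P(\lambda)$. By (7), $\hat a=\alpha a^*+o_P(|a^*|)$. The loss is therefore
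$$(1+o_P(1))(1-\alpha)^2|a^*|^2/2=(1+o_P(1))(1-\eta)(1-\alpha)\lambda/m.$$
By the total variation bound, this also holds under the true law. Taking expectations and letting $\eta\to0$ completes the proof. ∎

### 3.3 Proof of Theorem 2

Take
$$f(x)\propto(e+x^2)^{-1/2}\{\ln(e+x^2)\}^{-1-1/\gamma}.$$
The score $\psi=-f'/f$ is bounded and Lipschitz, and $\int\psi'f>0$. For $Z\sim f$ we have $P(\ln|Z|>t)\sim Ct^{-1/\gamma}$, so the entropy is finite.

An estimation error $t$ causes a loss of at most $C\min\{t^2,\ln(2+|t|)\}$. The median errs by more than $t>0$ with probability at most $2\{4P(Z>t)P(Z\le t)\}^{m/2}$. Integrating gives error $O(1/n)$.

For M3, let $a^*=0$ and $b^*=\delta=n^{(\gamma-1)/2}$. Since $|q_2/f-1|\le C\delta$, Chebyshev's inequality gives $\sum_i\ln(f/q_2)(Y_i)\ge-C_1n^\gamma$ with probability tending to one.

Put $R=\exp\{2(C_1+2)n^\gamma\}$. With probability bounded away from zero, all observations lie in $[-R,R]$ and some $|Y_k|$ exceeds $\sqrt R$. We work on this event, discarding events of vanishing probability. Since $-\ln f(x)\ge\ln|x|-C$,
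$$\ell(\hat w)-\ell(w^*)\ge\ell(0,Y_k,1-1/N)-\ell(w^*)\ge n^\gamma .$$

Apply the bracketing argument of Lemma 1 to both samples. For $R'\in\{n,R\}$ and all $w$ with $|a|,|b|\le R'$, it gives
$$\ell(w)-\ell(w^*)\le C\ln R'-\tfrac12\{mH^2(f_a,f)+NH^2(p_2(\cdot|w),q_2)\}.$$
The choice $R'=R$ gives $|\hat a|\le C\delta$ and $H(p_2(\cdot|\hat w),q_2)\le C\delta$. The choice $R'=n$ then gives $|\hat b|>n$.

The set $S=\{|x|>n\}$ has $q_2(S)=o(1)$ and $f_{\hat b}(S)\ge1/2$. Also $f_{\hat a}\ge(1-C\delta)q_2$. Together with the Hellinger bound, these facts give
$$\hat\varepsilon/4-o(\delta)\le p_2(S|\hat w)-q_2(S)\le C\delta\big(\sqrt{q_2(S)}+\delta\big).$$
Hence $\hat\varepsilon=o(\delta)$.

The likelihood equation for $a$ says that the sum of $\psi(x-\hat a)$ over all $n$ observations equals $\sum_ir_i\psi(Y_i-\hat a)$. This is $O(N\hat\varepsilon)=o(n\delta)$. On the other hand, the sum of $\psi(x)$ has mean at least $\kappa n\delta$ and standard deviation $O(\sqrt n)=o(n\delta)$. Since $\psi$ is Lipschitz, $|\hat a|\ge\kappa\delta$. The loss is then at least $H^2(f,f_{\hat a})\ge\kappa n^{\gamma-1}$. ∎

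### 3.4 Proof of Theorem 3

(i) Let $\beta=c^*/(1-c^*)$, and consider the submodel $w=(a,-\beta a,c^*)$ with $a\in[-r,r]^d$ and $r\le1$. The gradient of its mixture density with respect to $a$ is
$$c^*\{\nabla\phi(x+\beta a)-\nabla\phi(x-a)\}.$$
This has norm at most $Cre^{C|x|}\phi(x)$, while the density is at least $\kappa e^{-C|x|}\phi(x)$. The total Fisher information for each coordinate of $a$ is thus at most $m+CNr^2$.

Give the coordinates independent priors proportional to $\cos^2(\pi a_j/2r)$, each of which has information $\pi^2/r^2$. The van Trees inequality (Gill & Levit, 1995) bounds the Bayes squared error of each coordinate below by $(m+CNr^2+\pi^2/r^2)^{-1}$. Take $r=N^{-1/4}$.

(ii) Set $b^*=0$. Since $q_2\ge(1-c^*)\phi$, letting $c^*\to0$ shows that the estimator has error at most $G_1$ for all $a^*$ when $D_2$ is drawn from $\phi$.

All the laws involved have the same null sets. Unless the estimator equals $\bar X$ almost surely, strict convexity shows that its average with $\bar X$ has error below $G_1$ for all $a^*$. The conditional expectation of this average given the sufficient statistic $\bar X$ then dominates $\bar X$. This contradicts the admissibility of $\bar X$ for $d\le2$ (Stein, 1956). ∎

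### 3.5 Proof of Theorem 4

Set aside $\lfloor\sqrt N\rfloor$ pairs from $D_2$ as a pilot sample. In Steps 1 and 2, $N$, $Y_i$, $\bar Y$ and $\hat a$ refer to the remaining data. This changes $\alpha$ by $o(1)$. For $j\ge4$ define
$$W_j=\{w^*:1/j\le|u^*|\le j,\ c^*(1-c^*)\ge1/j\}.$$

*Step 1: a shrinkage estimator.* Let $\hat\Sigma$ be the empirical covariance of the $Y_i$. Let $v$ be a leading unit eigenvector, and let $s^2=\max(\|\hat\Sigma\|-1,0)$. Draw an independent standard normal scalar $\xi$. Choose $\tau$ uniformly from the three values
$$0,\qquad s\xi,\qquad\langle Y_1-\bar Y,v\rangle+\xi,$$
and put
$$\tilde y=\bar Y+\tau v,\qquad a_S=\bar X-\frac{(d-2)(\bar X-\tilde y)}{m|\bar X-\tilde y|^2}.$$
Since $\tilde y$ is independent of $D_1$, the risk identity of James and Stein (1961) and Jensen's inequality give
$$\Gamma:=G_1-G(a_S)=\frac{(d-2)^2}{2m^2}E\frac1{|\bar X-\tilde y|^2}\ge\frac1{2m^2}E\frac1{|\tilde y-a^*|^2+d/m}>0.\tag{9}$$

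We claim that the last expectation is at least $\kappa\sqrt N$, so that $\Gamma\ge\kappa n^{-3/2}$. Let $D=|u^*|$, and let $A$ be a large constant. If $D\le AN^{-1/4}$, then $E|\bar Y-a^*|^2\le C/\sqrt N$, and the choice $\tau=0$ suffices.

Suppose that $D>AN^{-1/4}$. By Chebyshev's inequality, with probability at least $c^*/2$ we have $z_1=0$, $|e_1|\le C$, $\bar z(1-\bar z)\ge\kappa$, $|\bar e|\le C/\sqrt N$ and
$$\|\hat\Sigma-I_d-\bar z(1-\bar z)u^*u^{*\top}\|\le C(1+D)/\sqrt N .$$
On this event, the Davis–Kahan inequality bounds the sine of the angle between $v$ and $u^*$ by $C(1+D)/(D^2\sqrt N)$. Put
$$\rho=(1+1/D)/\sqrt N,\qquad\tau^*=\langle a^*-\bar Y,v\rangle.$$
Since $\bar Y=a^*+\bar zu^*+\bar e$, we have $|\bar Y+\tau^*v-a^*|\le C\rho$. So whenever $|\tau-\tau^*|\le\rho$, the last integrand in (9) is at least $\kappa/\rho^2$. There are two cases.

- If $D\ge1$, use $|\tau^*-\langle Y_1-\bar Y,v\rangle|\le|e_1|$. The third choice of $\tau$ falls within $\rho$ of $\tau^*$ with probability at least $\kappa\rho$. It contributes $\kappa/\rho\ge\kappa\sqrt N$.
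- If $D<1$, then $s\asymp D$ for large $A$, and $|\tau^*|+\rho\le CD$. The second choice falls within $\rho$ of $\tau^*$ with probability at least $\kappa\rho/D$. It contributes $\kappa/(\rho D)\ge\kappa\sqrt N$.

This proves the claim.

*Step 2: a truncated M3.* Let $\tilde a_j=\hat a$ if $|\hat a-\bar X|\le1$ and $|\bar X-\bar Y|\le3j$. Otherwise let $\tilde a_j=\bar X$. For every $w^*$,
$$G(\tilde a_j)-G_1\le E\big[(1+|\bar X-a^*|)1_{\{|\bar X-\bar Y|\le3j\}}\big]\le C_jE\frac1{|\bar Y-a^*|^2+d/m}\le C_jn^2\Gamma,\tag{10}$$
where $C_j$ does not depend on any part of $w^*$. For the middle inequality, condition on $\bar Y$. It is immediate if $|\bar Y-a^*|\le6j$. Otherwise the indicator is at most $4|\bar X-a^*|^2/|\bar Y-a^*|^2$. The last inequality follows from the choice $\tau=0$ in (9).

Up to translation, $W_{2j}$ is compact. On it, $J$ is positive definite, because $\phi_{a^*}$, $\phi_{b^*}$ and their first derivatives are linearly independent. Thus $K\succ\alpha I$, and $\max_{W_{2j}}T<d/(2\alpha)$.

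Identifiability of normal mixtures, compactness and $J\succ0$ give, for $w^*\in W_{2j}$ and all $w$,
$$|a-a^*|+H(p_2(\cdot|w),q_2)\ge\kappa_j\min(|w-w^*|,1).$$
Hence $|\hat w-w^*|\le C_j\sqrt{(\ln n)/n}$ on $\Omega$.

Near $w^*$, the first three derivatives of the log-densities grow at most polynomially in $x$. Expanding the likelihood equations therefore gives
$$\hat w-w^*=(K^{-1}+o(1))\nabla\ell(w^*)/n$$
uniformly, outside an event of probability $O(n^{-4})$. Outside such an event we also have $\tilde a_j=\hat a$. The score has covariance $n(K+o(1))$, and the exceptional events contribute $O(n^{-2})$ to the error. So
$$nG(\tilde a_j)\to T(w^*)\quad\text{uniformly on }W_{2j}.\tag{11}$$
The same argument with all the data gives $nG_3\to T(w^*)$.

*Step 3: the pilot test.* Put $p=2c^*(1-c^*)$ and $z=e^{-|u^*|^2/16}$. For a pilot pair $Y,Y'$,
$$1-(4/3)^{d/2}Ee^{-|Y-Y'|^2/12}=p(1-z),\qquad1-2^{d/2}Ee^{-|Y-Y'|^2/4}=p(1-z^2).$$
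These two numbers are continuous in $(p,z)\in[0,1/2]\times[0,1]$, and they determine $(p,z)$ whenever the first is positive. By compactness, the images of $W_j$ and of the complement of $W_{2j}$ are a positive distance apart.

Let $E_j$ be the event that the pilot averages put this pair of numbers within half that distance of the image of $W_j$. By Hoeffding's inequality, $P(E_j^c)\le4e^{-\kappa_j\sqrt n}$ on $W_j$, and $P(E_j)\le4e^{-\kappa_j\sqrt n}$ off $W_{2j}$. Again, $\kappa_j$ does not depend on $w^*$.

*Step 4: the estimator.* Use $\tilde a_j$ on $E_j$ and $a_S$ otherwise. The pilot is independent of both estimators, so the error is
$$G=P(E_j)\,G(\tilde a_j)+P(E_j^c)(G_1-\Gamma).$$
By (10), (11) and Step 3, there are increasing integers $n_j$, independent of $w^*$, such that for $n\ge n_j$:

- $G\le G_1-\Gamma/2$ off $W_{2j}$;
- $G\le G_1-\min(\Gamma,n^{-3/2})$ on $W_{2j}$;
- $|nG-T(w^*)|\le1/j$ on $W_j$.

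M5 uses the largest $j$ with $n_j\le n$. For $n<n_4$, it uses $a_S$ with no pilot. Part (i) follows from (9), and part (ii) from the claim in Step 1. Part (iii) follows because every regular $w^*$ lies in $W_j$ for all large $j$. Averaging over the auxiliary randomness gives a nonrandomized estimator whose error is no larger. ∎

Corollary 1 follows from Theorem 3(i) and Theorem 4(ii).

## 4 Discussion

The advantage of RSM over single-task learning is not uniform, even in a correctly specified Gaussian model. At the parameters used in Theorem 1, the spare component gains more likelihood from noise than from the irrelevant data, and RSM behaves like the pooled sample mean. The factor $\ln\ln n$ grows slowly, and it depends on the means being unconstrained. If they are confined to a known bounded set, (1) and Lemma 2 give error $O(1/n)$. Theorem 2 shows that the same mechanism can cost a power of $n$.

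For Gaussian components with $d\ge3$, the conclusion of Yamazaki and Kaski can be extended to every sample size and parameter by changing the estimator, with no loss in their leading coefficient. For $d\le2$ this is impossible. Our construction does not give explicit thresholds $n_j$, so a practical version would need further work. We also leave open the constant in Corollary 1 and the exact order of the minimax gain for $d\le2$ at a fixed $c^*$.

## References

Azaïs, J.-M., Gassiat, É., & Mercadier, C. (2006). Asymptotic distribution and local power of the log-likelihood ratio test for mixtures: bounded and unbounded cases. *Bernoulli, 12*.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *Journal of Statistical Planning and Inference, 113*.

Bickel, P., & Chernoff, H. (1993). Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. *Statistics and Probability: A Raghu Raj Bahadur Festschrift*.

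Brascamp, H. J., & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis, 22*.

Chen, A., Owen, A. B., & Shi, M. (2015). Data enriched linear regression. *Electronic Journal of Statistics, 9*.

Chen, Y.-C. (2026). On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610.

Chen, Z., Compton, S., Kane, D., & Li, J. (2025). High-accuracy list-decodable mean estimation. arXiv:2511.17822.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Annals of Statistics, 14*.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli, 1*.

Green, E. J., & Strawderman, W. E. (1991). A James–Stein type estimator for combining unbiased and possibly biased estimators. *Journal of the American Statistical Association, 86*.

Hall, P., & Stewart, M. (2005). Theoretical analysis of power in a two-component normal mixture model. *Journal of Statistical Planning and Inference, 134*.

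Hanneke, S., & Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. *Annals of Statistics, 50*.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*.

James, W., & Stein, C. (1961). Estimation with quadratic loss. *Fourth Berkeley Symposium*.

Kaski, S., & Peltonen, J. (2007). Learning from relevant tasks only. *ECML* (pp. 608–615).

Liu, X., & Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. *Journal of Statistical Planning and Inference, 123*.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Third Berkeley Symposium*.

Wong, W. H., & Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics, 23*.

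Wu, Y., & Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics, 48*.

Yamazaki, K., & Kaski, S. (n.d.). On asymptotic generalization error of asymmetric multitask learning.
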